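# Imitating the Oracle Is Optimal up to Polynomial Factors on Log-Concave Branch-and-Bound Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

He, Daumé and Eisner learn a linear node selection policy for branch-and-bound by imitating an oracle that knows the optimal solution. We ask how this policy compares with the best search that is possible without such knowledge. We study complete binary trees of depth $D$ in which each node independently draws the bound increments of its children. The increments lie in $[0,1]$ and have uniformly bounded log-concave densities, which may vary arbitrarily with depth. We count the branches made until the optimum is reached. We prove that a policy that is linear in the lower bound at each depth is, with high probability, within a factor $\mathrm{poly}(D)$ of any given search algorithm. DAgger with a soft-max ranking loss attains such a factor in geometric mean from $D^5$ solved problems. When all depths have the same law, the learned policy makes $\exp(\Theta(\sqrt D))$ branches in probability, and we identify the limit law of the exponent, which no algorithm improves. On the same trees, depth-first and best-bound-first search need exponentially many branches.

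## 1 Introduction

In branch-and-bound (B&B), the order in which nodes are visited determines how soon an optimal solution appears. He, Daumé and Eisner [1] learn this order from solved problems. Their oracle walks straight to the optimum. Their policy is a linear ranker with separate weights at different depths, and DAgger [2] trains it to place the oracle's node above the rest of the queue.

There are reasons to doubt this design. The oracle uses information that the policy will never have. The training data concern pairs of nodes, while the cost of interest is the length of the whole search. A fixed linear score also seems weak next to an algorithm that knows the problem distribution and adapts to everything it has seen. The analysis in [1] takes the policy's error rates as given, so it does not measure what these choices lose.

We show that they lose at most a polynomial factor on a broad family of random trees, namely those with bounded, log-concave increments drawn independently at each node.

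- **Linear scores suffice.** One slope and one intercept per depth compete with any search algorithm, on the same instance, up to a factor $\mathrm{poly}(D)$. This holds however the increment law changes with depth.

- **Imitation finds such scores.** DAgger, with a soft-max loss on the pairs of [1], is within a factor $\mathrm{poly}(D)$ of every algorithm in geometric mean. With the hinge loss and a node limit, it comes within a factor $\mathrm{poly}(D)$ of any node budget that some algorithm meets with probability $1-D^{-3}$.

- **The gain is large.** When the law does not depend on depth, the learned search makes $\exp(\Theta(\sqrt D))$ branches in probability. Depth-first search makes exponentially many, and yet it fits the oracle's own trajectories at least as well as any linear policy does.

The first result comes from a separation argument. As a function of a node's bound, its chance of leading to a near-optimal solution is dominated by a log-concave function. The expected number of competing nodes with a better bound, after a rare event is removed, is log-concave too. The product of the two is at most polynomial. A straight line therefore fits between their logarithms, once one of them is negated, and this line is the policy.

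## 2 The Branch-and-Bound Framework: Trees with Random Bounds

We use a depth-dependent version of the random tree model of [3, 4, 5]. The enumeration tree is a complete binary tree of depth $D\ge2$, and $|v|$ is the depth of node $v$. Each node at depth $d-1$, independently of all others, draws the costs of its two child edges from a law $\mu_d$ on $[0,1]^2$. The two costs may be dependent. The lower bound $\ell(v)$ is the total cost from the root to $v$. Leaves are feasible solutions, and $\mathrm{OPT}$ is the least value of $\ell$ at a leaf.

Let $X_d$ be a uniformly chosen coordinate of a draw from $\mu_d$, with $X_1,\dots,X_D$ independent.

**Assumption.** *Every $X_d$ has a log-concave density bounded by $K$.*

Examples are independent uniform or truncated Gaussian costs, with parameters that may vary with depth. Another is the pair $(\xi,1-\xi)$ with $\xi$ uniform, which resembles rounding a fractional variable down or up.

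Leaves with different parents almost surely have different costs. So at each depth $d<D$ exactly one node $o_d$ contains an optimal solution. Following [1], we call $o_0,\dots,o_{D-1}$ the *optimal nodes*.

A *search algorithm* $A$ starts with the root on its queue. At each step it branches one queued node, sees the two new costs, and pushes the children unless they are leaves. It may be randomized, know every $\mu_d$, discard nodes, and use unlimited computation. Its cost $T_A$ is the step at which it branches $o_{D-1}$, or $\infty$ if it never does. As in [1], no proof of optimality is required.

Logarithms are natural unless a base is shown. Constants in $O(\cdot)$ depend only on $K$, except in Section 5, where they may depend on the common law.

## 3 Learning a Node Selection Policy

**Policies.** The feature vector $\phi(v)\in\mathbb R^{2D}$ has one block for each depth $d<D$. Block $|v|$ equals $(\ell(v),1)$ and the others are zero, so $\|\phi(v)\|\le D$. The policy $w$ always branches a queued node of highest score $s_w(v)=w^\top\phi(v)$. It discards nothing, except optionally nodes whose bound exceeds the incumbent's value. Until the optimum is reached, its queue therefore holds exactly one optimal node.

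**Imitation learning.** A run on a solved problem yields the set $\mathcal P$ of pairs $(o,v)$ such that $o$ is optimal, $v$ is not, and the two were on the queue together. We consider two convex losses:

$$f^{\rm soft}(w)=\log\Big(D+\sum_{(o,v)\in\mathcal P}e^{s_w(v)-s_w(o)}\Big),\qquad 
f^{\rm hinge}(w)=\frac1B\sum_{(o,v)\in\mathcal P}\big(1+s_w(v)-s_w(o)\big)_+ .$$

With the hinge loss, training runs are cut off after $B$ branches.

> **Algorithm 1** Policy learning $(N,\lambda)$
>
> **for** $k=1$ **to** $N$:
> 1. Set $w_k=\arg\min_w\ \frac\lambda2\|w\|^2+\sum_{j<k}f_j(w)$.
> 2. Draw a fresh solved problem. Run policy $w_k$ until it branches $o_{D-1}$ or meets the node limit, if there is one.
> 3. Let $f_k$ be the loss on the pairs collected in this run.
>
> **return** $w_k$ for a uniformly random $k$.

This is a simplified form of the learner in [1]. We use one block per depth where they use ten levels, and we use only the bound as a feature. We count each pair once, put no depth weights on examples, and learn no pruning policy. The hinge loss is that of their ranking SVM, and the soft-max loss is our substitution.

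We write $\widehat T$ for the cost of the returned policy on a fresh problem. Probabilities involving $\widehat T$ include the randomness of training.

## 4 Analysis

In the following theorem, the algorithms being compared run on the same random tree.

**Theorem 1.** *Under the Assumption, there is an integer $C$, depending only on $K$, such that the following hold.*

*(a) There is a linear policy $w^*$ such that, for every search algorithm $A$,*
$$\Pr[T_{w^*}\le D^C\,T_A]\ge1-6D^{-3}.$$

*(b) Run Algorithm 1 with the soft-max loss, $N=D^5$ and $\lambda=D^2$. For every search algorithm $A$,*
$$\mathbb E\,(\log\widehat T-\log T_A)_+\le C\log D .$$
*In particular, the geometric means satisfy $e^{\mathbb E\log\widehat T}\le D^C e^{\mathbb E\log T_A}$.*

*(c) Suppose that some search algorithm $A$ has $\Pr[T_A>B_0]\le D^{-3}$ for an integer $B_0$. Run Algorithm 1 with the hinge loss, $B=D^CB_0$, $N=D^9$ and $\lambda=D^5$. Then $\Pr[\widehat T>B]\le C/D$.*

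The proof finds a single random variable that bounds the learner's cost from above and every algorithm's cost from below. For a score $s$, define

$$Z(s)=\sum_{|v|<D}e^{s(v)},\qquad H(s)=-\min_{d<D}s(o_d).$$

The first lemma does not use the random tree model.

**Lemma 1.** *Let the problems be i.i.d. from any distribution with a unique optimal node at each depth $d<D$, and let the node features have norm at most $R$. With the soft-max loss, for every $w$,*
$$\mathbb E\log\widehat T\le\mathbb E\big[\log Z(s_w)+H(s_w)\big]+\log D+\frac{\lambda\|w\|^2}{2N}+\frac{4R^2}{\lambda}.$$

Let $F_d(t)$ be the probability that a node at depth $d$ has a leaf below it at additional cost at most $t$. Call a score $s(v)=A_{|v|}(\ell(v))$ an *envelope*, with threshold $z$ and constant $C_0$, if it has the following properties.

- **(E1)** $\Pr[\mathrm{OPT}>z]\le D^{-3}$.
- **(E2)** $e^{A_d(y)}\ge F_d(z-y)$ for all $d<D$ and all $y$.
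- **(E3)** $|s(v)|\le C_0D$ always, and $\Pr[Z(s)>D^{C_0}]\le2D^{-3}$.

Thus $e^{s(v)}$ overestimates the chance that $v$ leads to a good solution, but these estimates have a small sum.

**Lemma 2.** *Let $s$ be an envelope and $A$ a search algorithm. With probability at least $1-4D^{-3}$, no $o_d$ with $1\le d<D$ is pushed before step $D^{-4}e^{-s(o_d)}$, and $T_A\ge D^{-4}e^{H(s)}$.*

The main work is to show that an envelope can be linear.

**Lemma 3.** *Under the Assumption, there is an envelope with $C_0=O(1)$ in which every $A_d$ is affine, with slope $O(1)$ and intercept $O(D)$ in absolute value. Its threshold also satisfies $\Pr[\mathrm{OPT}\le z-C_0\log D]\le D^{-3}$.*

Lemmas 1 and 2 are proved in Appendix A, and Lemma 3 in Appendix B.

*Proof of Theorem 1.* Let $w^*$ represent the envelope of Lemma 3, so that $\|w^*\|^2=O(D^3)$. Write $Z$ and $H$ for its two statistics.

(a) Every node that $w^*$ branches scores at least as high as the optimal node then on the queue, and so scores at least $-H$. Hence $T_{w^*}\le Ze^H$. Apply (E3) and Lemma 2.

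(b) By (E3), $\log Z=O(D)$ always and $\mathbb E\log Z\le O(\log D)$. Lemma 1 with $R=D$ then gives
$$\mathbb E[\log\widehat T-H]\le O(\log D).$$
Since $H\le C_0D$, Lemma 2 gives, for every algorithm $A$,
$$\mathbb E\,(H-\log T_A)_+=O(\log D).$$
The learned policy is itself a search algorithm, so the second bound applies to it. Together the two bounds yield
$$\mathbb E\,|\log\widehat T-H|=O(\log D).\tag{1}$$
Now use $(\log\widehat T-\log T_A)_+\le|\log\widehat T-H|+(H-\log T_A)_+$.

(c) Take $C\ge C_0+6$. A run collects at most $2BD$ pairs. So $f_k$ is $4D^2$-Lipschitz, and $f_k(w^*)=O(D^2)$ always. Since $(1+x)_+\le e^x$, we also have $f_k(w^*)\le DZe^H/B$.

By (E3), Lemma 2 and the hypothesis on $A$, we have $Ze^H\le D^{C_0+4}B_0$ except with probability $7D^{-3}$. Hence $\mathbb Ef_k(w^*)=O(1/D)$.

If run $k$ is cut off before reaching the optimum, it has branched at least $B-D\ge B/2$ non-optimal nodes. Each belongs to a pair of hinge loss at least $1$, so $f_k(w_k)\ge1/2$. The regret bound (2) in Appendix A now gives
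$$\tfrac12\Pr[\widehat T>B]\le O(1/D)+\frac{\lambda\|w^*\|^2}{2N}+\frac{16D^4}{\lambda}=O(1/D).\qquad\blacksquare$$

## 5 A Worked Case: Stationary Trees

**Setting.** Fix a law $\mu$ satisfying the Assumption, let $\mu_d=\mu$ for all $d$, and let $D\to\infty$. Tilt the density of $X_1$ by the factor $e^{-\theta x}$. The KL divergence of the tilted law from the original increases continuously from $0$ as $\theta\ge0$ grows, and it eventually exceeds $\log2$ (Appendix B). Let $\theta_*$ be the value at which it equals $\log2$.

Let $c_*$ be the mean of this tilted law, and let $\sigma$ be $\theta_*$ times its standard deviation. For uniform costs, $\theta_*\approx5.26$, $c_*\approx0.185$ and $\sigma\approx0.92$.

Put $V(v)=\theta_*(\ell(v)-c_*|v|)$. Then
$$\mathbb E\sum_{|v|=1}e^{-V(v)}=1,\qquad\mathbb E\sum_{|v|=1}V(v)e^{-V(v)}=0,\qquad\mathbb E\sum_{|v|=1}V(v)^2e^{-V(v)}=\sigma^2 .$$
We use two known results about branching random walks with this normalization. Their moment conditions hold because there are two children and the steps are bounded.

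- Hu and Shi [6]: $\min_{|v|=D}V(v)/\log D\to3/2$ in probability.
- Chen [7, Theorem 1.1]: the values of $V$ along the path to a minimal leaf, with time divided by $D$ and space by $\sigma\sqrt D$, converge in law to a normalized Brownian excursion.

The maximum of this excursion has distribution function [8]
$$\Psi(x)=1+2\sum_{j\ge1}(1-4j^2x^2)e^{-2j^2x^2},\qquad x>0.$$

**Results.** In this setting the two features $(\ell(v),|v|)$ are enough.

**Theorem 2.** *On stationary trees, train as in Theorem 1(b), with either the features of Section 3 or the two features $(\ell(v),|v|)$. For every $x>0$,*
$$\lim_{D\to\infty}\Pr\big[\widehat T\le e^{x\sigma\sqrt D}\big]=\Psi(x),$$
*while every sequence of search algorithms satisfies $\limsup_D\Pr[T_A\le e^{x\sigma\sqrt D}]\le\Psi(x)$.*

*Proof.* By [6] and the last claim of Lemma 3, the threshold in that lemma is at most $z':=c_*D+C_1\log D$, for some constant $C_1$ and all large $D$. So (E1) holds for $z'$.

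Let $s(v)=\theta_*C_1\log D-V(v)$. Markov's inequality gives $F_d(t)\le e^{\theta_*(t-c_*(D-d))}$, which is (E2). Also $\mathbb EZ(s)=D^{1+\theta_*C_1}$, which gives (E3). So $s$ is an envelope.

Up to an additive constant, which does not affect $\log Z+H$, this score is linear in either feature map. The proof of (1) therefore applies to it, with $R\le\sqrt2D$. Finally, $H(s)=\max_dV(o_d)-O(\log D)$, so the law of $H(s)/(\sigma\sqrt D)$ converges to $\Psi$ by [7]. The two claims follow from (1) and Lemma 2. ∎

**Training on the oracle's trajectories.** He et al. argue that the policy must be trained on states that it reaches itself. The next result shows what goes wrong otherwise. A search is *depth-first* if it always branches a deepest queued node, with any rule for ties.

**Proposition 3.** *(a) For every linear policy $w$, with either feature map, there is a depth-first linear policy whose margin $s(o)-s(v)$ is at least as large on every pair collected by running the oracle.*

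*(b) On stationary trees, consider best-bound-first search or any depth-first search, discarding only nodes whose bound exceeds the incumbent's value. With probability tending to $1$, it makes at least $2^{\lfloor c_*D/3\rfloor}$ branches before reaching the optimum.*

*Proof.* (a) When the oracle runs, its queue consists of some $o_d$ and the siblings of $o_1,\dots,o_d$. Thus $|v|\le|o|$ in every pair. Adding $t|v|$ to the score of every node $v$, for $t>0$, lowers no margin. For large $t$ the resulting policy is depth-first.

(b) Let $m=\lfloor c_*D/3\rfloor$. By [6], $\mathrm{OPT}>2m+1$ with probability tending to $1$. On this event no node of depth at most $2m$ can be discarded. Best-bound-first search then branches all such nodes before $o_{D-1}$.

For depth-first search, [7] shows that $V(o_m)/\sqrt D$ has an almost surely positive limit in law. Apply Lemma 2 to the envelope from Theorem 2. With probability tending to $1$, the node $o_m$ is not pushed in the first $m$ steps. The first non-optimal node to be branched is then the sibling of some $o_j$ with $j<m$. The search branches all $2^m$ of this sibling's descendants at depth $j+m$ before it returns to $o_j$. ∎

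So on the oracle's data, an unregularized loss that is nonincreasing in the margins never prefers the learned policy to every depth-first policy. This is a statement about ranking losses. A method designed for the stationary model could instead estimate $c_*$ from the optimal values.

## 6 Related Work

The analysis in [1] bounds the number of branches in terms of assumed error rates. Song et al. [9] give a random-walk analysis, also from an assumed error rate. Labassi et al. [10] imitate the same kind of oracle and deliberately visit wrong nodes to collect data. Balcan et al. [11] bound the sample complexity of tuning B&B within a parametric class. Negrinho et al. [12] prove no-regret guarantees for learning beam search, and Chrestien et al. [13] study ranking losses for best-first search.

The closest learning result is that of Orseau, Hutter and Lelis [14]. They minimize a convex upper bound on the cost of Levin tree search and converge to the best parameters for that bound. Lemma 1 combines this idea of a convex bound on search cost with the no-regret view of DAgger [2]. These guarantees are relative to a policy class or to an error rate. Theorem 1 is relative to all search algorithms.

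Karp and Pearl [3], McDiarmid and Provan [4], and Zhang and Korf [5] analyze classical search rules on random trees. Best-first search on a cost with a linear drift is Aldous's greedy algorithm [15], so the form of the score in Section 5 is his. Pemantle [16] proves lower bounds for finding nearly optimal paths with Bernoulli costs. Ho and Maillard [17] prove a lower bound of the form $e^{c\sqrt D}$ for sampling the low-temperature Gibbs measure on stationary trees, also using a Brownian excursion limit. Lemma 2 is an argument of the same kind as these two. For the problem of reaching the minimum, Theorem 2 gives matching upper and lower bounds and the law of the exponent.

For depth-dependent Gaussian costs, Addario-Berry and Maillard [18] locate the objective value that separates polynomial from exponential search. Legrand and Maillard [19] compute the performance of beam search. Fang and Zeitouni [20] and Mallein [21] determine the asymptotics of the optimum for particular classes of depth profiles. Theorem 1 holds uniformly over all profiles satisfying the Assumption and does not compute these asymptotics. The truncated union bound in Appendix B is in the spirit of the cutset bounds of Pemantle and Peres [22]. To our knowledge, its use with log-concavity to produce a linear policy is new.

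## 7 Conclusion

On random trees with bounded log-concave increments, a linear ranker trained to imitate the oracle is within a polynomial factor of every search algorithm in geometric mean. On stationary trees it reduces the exponential cost of the classical node orders to the best possible stretched exponential.

The result has limits. The exponent $C$ given by our proof is very large. We bound the number of solved training problems, not the time needed to solve them, and with the soft-max loss individual training runs may be long. The trees of real integer programs do not have independent subtrees. It remains open whether log-concavity can be dropped, and how few depth levels suffice when the increment law varies.

## Appendix A: Proofs of Lemmas 1 and 2

Algorithm 1 is follow-the-regularized-leader. For any sequence of convex $G$-Lipschitz losses and any $w$, it satisfies [23, Theorem 2.11]
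$$\frac1N\sum_kf_k(w_k)\le\frac1N\sum_kf_k(w)+\frac{\lambda\|w\|^2}{2N}+\frac{G^2}{\lambda}.\tag{2}$$

*Proof of Lemma 1.* The soft-max loss is convex and $2R$-Lipschitz. Suppose run $k$ makes $T_k$ branches. Each of its $T_k-D$ non-optimal branches is at a distinct node that scores at least as high as the optimal node on the queue. Each therefore contributes at least $1$ to the sum in $f_k(w_k)$, and $f_k(w_k)\ge\log T_k$.

For any $w$, whichever policy collected the pairs,
$$e^{f_k(w)}\le\sum_{d<D}\ \sum_{|v|<D}e^{s_w(v)-s_w(o_d)}\le D\,Z(s_w)\,e^{H(s_w)}.$$
Here the terms $v=o_d$ account for the constant $D$ in the loss. Since $w_k$ is independent of problem $k$, we have $\mathbb E\log\widehat T=\frac1N\sum_k\mathbb E\log T_k$. Take expectations in (2). ∎

*Proof of Lemma 2.* Call a node $v$ pushed at step $t$ a *surprise* if $e^{s(v)}\le D^{-4}/t$ and some leaf below $v$ has cost at most $z$. When $v$ is pushed, the costs below it are independent of the algorithm's history. By (E2), its conditional probability of being a surprise is at most $D^{-4}/t$.

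At most two nodes are pushed per step, and there are fewer than $2^D$ steps. So a surprise occurs with probability at most $2D^{-4}(1+D)\le3D^{-3}$.

Suppose that there is no surprise and $\mathrm{OPT}\le z$. By (E1), this has probability at least $1-4D^{-3}$. Then each $o_d$ with $d\ge1$ can be pushed only at a step $t>D^{-4}e^{-s(o_d)}$. For the root, $e^{s(o_0)}\ge F_0(z)\ge1/2$, so $D^{-4}e^{-s(o_0)}\le1$. Hence $T_A\ge D^{-4}e^{H(s)}$. ∎

## Appendix B: Proof of Lemma 3

We use three standard facts.

- Marginals, and hence convolutions, of log-concave functions are log-concave [24].
- A log-concave density on $\mathbb R$ has mass at least $1/e$ on each side of its mean [25].
- If a finite concave function on $\mathbb R$ lies below a proper convex function, then some affine function lies between them. This follows from Fenchel duality [26, Theorem 31.1].

We also use that the expected sum of a function of the edge costs over all depth-$d$ paths is $2^d$ times its expectation at $(X_1,\dots,X_d)$.

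### B.1 A uniform tilt

Set $p=e^{-6}/2$, $\delta=p/K$ and $\theta=\delta^{-1}\log(2/p)$. Let $m_d=\mathbb Ee^{-\theta X_d}$. Let $Q$ be the law under which the $X_d$ are independent and their densities are multiplied by $e^{-\theta x}/m_d$. Let $a_d=\mathbb E_QX_d$.

Let $q$ be the $p$-quantile of $X_d$. The event $\{X_d\le q+\delta\}$ has probability at most $2p=e^{-6}$. Its complement has $Q$-probability at most $e^{-\theta\delta}/p=1/2$. By data processing, the KL divergence $-\theta a_d-\log m_d$ is at least $3-\log2\ge1+\log2$. That is, $2m_de^{\theta a_d}\le1/e$.

Define
$$\tau_d=\sum_{i>d}a_i,\qquad\Lambda_d(t)=e^{\theta t}\prod_{i>d}2m_i .$$
Then
$$\Lambda_d(\tau_d)\le e^{-(D-d)}.\tag{3}$$
By Markov's inequality, $\Lambda_d(t)$ bounds the expected number of leaves at additional cost at most $t$ below a node of depth $d$.

### B.2 A log-concave upper bound on $F_d$

Define
$$U_D(t)=\min\{1,e^{\theta t}\},\qquad U_d(t)=\min\{1,\ 2\,\mathbb EU_{d+1}(t-X_{d+1})\}.$$
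Backward induction, using the union bound for the first inequality, gives $F_d\le U_d\le\Lambda_d$. It also shows that $\log U_d$ is finite, nondecreasing, concave and $\theta$-Lipschitz.

Let $b_d=\min\{t:U_d(t)=1\}$. Then $b_D=0$, and $b_d\ge\tau_d\ge0$ by (3). We claim that
$$U_d(b_d-x)\le2^{-x}\quad(x\ge0),\qquad|b_d-b_{d+1}|\le1 .\tag{4}$$

The first inequality holds for $d=D$. Assume it for $d+1$. By log-concavity, $U_{d+1}(t-x)\le2^{-x}U_{d+1}(t)$ for every $t\le b_{d+1}$. Let $g(t)=2\,\mathbb EU_{d+1}(t-X_{d+1})$. This function is log-concave, and $g(b_d)=1$. There are two cases.

- If $b_d\le b_{d+1}$, then $b_d-X_{d+1}\le b_{d+1}$. So $g(b_d-x)\le2^{-x}g(b_d)=2^{-x}$.
- If $b_d>b_{d+1}$, then $g(b_d+1)=2$. Concavity of $\log g$ gives $g(b_d-x)\le2^{-x}$.

Finally, $g(b_{d+1}+1)=2$, and $g(t)\le2U_{d+1}(t)<1$ for $t<b_{d+1}-1$. This proves (4).

### B.3 The optimum is at most $b_0+O(\log D)$

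Let $\alpha=e^{-\theta}/(8D^{2+\theta^2})$.

**Step 1: $F_d(\tau_d+1)\ge\alpha\Lambda_d(\tau_d)$ for $d<D$.** Fix a node at depth $d$. For a leaf below it, let $S_j$ be the cost from the leaf's depth-$j$ ancestor to the leaf. Call the leaf *good* if
$$|S_d-\tau_d|\le1\qquad\text{and}\qquad S_j\le\tau_j+(D-j)/\theta+\theta\log D\quad\text{for all }d<j\le D.$$

Under $Q$, the sum $X_{d+1}+\dots+X_D$ has a log-concave density on $[0,D]$ with mean $\tau_d$. On one side of the mean this density is nonincreasing away from the mean, and that side has mass at least $1/e$. So the first condition has $Q$-probability at least $1/(eD)$.

By Hoeffding's inequality and $(u+v)^2\ge4uv$, each of the other conditions fails with $Q$-probability at most $D^{-8}$. All the conditions therefore hold with $Q$-probability at least $1/(eD)-D^{-7}\ge1/(4D)$. Undoing the tilt, the number $Y$ of good leaves satisfies
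$$\mathbb EY\ge e^{-\theta}\Lambda_d(\tau_d)/(4D).$$

Now fix a leaf $x$ and a depth $j$ with $d<j\le D$. Consider the leaves below the sibling of the depth-$j$ ancestor of $x$. Their values of $S_j$ are independent of the costs on the path to $x$. By (3), the expected number of them that meet the condition on $S_j$ is at most
$$\Lambda_j\big(\tau_j+(D-j)/\theta+\theta\log D\big)\le D^{\theta^2}.$$
Hence $\mathbb EY^2\le(1+D^{1+\theta^2})\,\mathbb EY$. The inequality $\Pr[Y>0]\ge(\mathbb EY)^2/\mathbb EY^2$ completes the step.

**Step 2: $F_d(t+2)\ge\alpha_dU_d(t)$ for all $t\ge\tau_d-1$, where $\alpha_d=\alpha(1-\alpha)^{D-d}$.** This is clear for $d=D$. Let $d<D$ and assume it for $d+1$.

If $\tau_d-1\le t\le\tau_d$, Step 1 gives $F_d(t+2)\ge\alpha\Lambda_d(\tau_d)\ge\alpha U_d(t)$.

If $t>\tau_d$, condition on the two child costs $x'$ and $x''$. Both $t-x'$ and $t-x''$ are at least $\tau_{d+1}-1$. The two subtrees independently contain a leaf within the budget $t+2$, with probabilities at least
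$$p'=\alpha_{d+1}U_{d+1}(t-x'),\qquad p''=\alpha_{d+1}U_{d+1}(t-x'').$$
Since $p',p''\le\alpha$, at least one of them does so with probability at least $p'+p''-p'p''\ge(1-\alpha)(p'+p'')$. Averaging gives
$$F_d(t+2)\ge\alpha_d\cdot2\,\mathbb EU_{d+1}(t-X_{d+1})\ge\alpha_dU_d(t).$$

**Step 3: the threshold.** Since $b_d\ge\tau_d$ and $(1-\alpha)^D\ge1/2$, Step 2 gives $F_d(b_d+2)\ge\alpha/2$ for every $d$. Put
$$r=\lceil\log_2(6\alpha^{-1}\log D)\rceil=O(\log D),\qquad z=b_0+2r+2 .$$
If $r>D$, then $\mathrm{OPT}\le D\le z$. Otherwise, the $2^r$ nodes at depth $r$ have bounds at most $r$ and independent subtrees, and $b_r\le b_0+r$ by (4). Thus
$$\Pr[\mathrm{OPT}>z]\le(1-\alpha/2)^{2^r}\le D^{-3},$$
which is (E1).

### B.4 The separating line

Let $z_-=b_0-3\log_2D$. Then $z-z_-=O(\log D)$, and $U_0(z_-)\le D^{-3}$ by (4). Since $F_0\le U_0$, this proves the last claim of the lemma.

Give node $v$ the weight $U_{|v|}(z_--\ell(v))$. Call $v$ *ahead* if its weight is $1$, that is, if $\ell(v)\le z_--b_{|v|}$. Call $v$ *ordinary* if neither $v$ nor any of its ancestors is ahead.

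If an internal node is not ahead, its weight equals the expected total weight of its children. Stop each path at its first node that is ahead. For each $d$, the expected weight of the ordinary nodes at depth $d$, plus the expected number of stopped nodes at depths up to $d$, then equals $U_0(z_-)\le D^{-3}$. In particular, all nodes are ordinary with probability at least $1-D^{-3}$.

Let $n_d(y)$ be the expected number of ordinary nodes at depth $d$ with bound at most $y$. Since $U_d$ is nondecreasing, the bound on the expected weight gives
$$n_d(y)\,U_d(z_--y)\le1\qquad\text{for all }y.\tag{5}$$
Moreover,
$$n_d(y)=2^d\,\Pr\Big[\sum_{i\le d}X_i\le y,\ \ \sum_{i\le j}X_i>z_--b_j\ \text{ for all }1\le j\le d\Big].$$
These constraints define a convex set in $(X_1,\dots,X_d,y)$, so $n_d$ is log-concave. Also $n_d(d)\ge2^d(1-D^{-3})\ge1/2$.

By (5), the finite concave function $\log U_d(z_--y)$ lies below the proper convex function $-\log n_d(y)$. Hence there is an affine function $L_d$ with
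$$\log U_d(z_--y)\le L_d(y)\le-\log n_d(y)\qquad\text{for all }y.\tag{6}$$

Since $L_d$ lies above a $\theta$-Lipschitz function on all of $\mathbb R$, its slope is at most $\theta$ in absolute value. Furthermore, $L_d(d)\le\log2$, and by (4),
$$L_d(0)\ge-\theta|b_d-z_-|\ge-\theta(D+3\log_2D).$$
So $|L_d|=O(D)$ on $[0,D]$.

Define $A_d=L_d+\theta(z-z_-)$. The left side of (6) and the Lipschitz property give
$$e^{A_d(y)}\ge U_d(z-y)\ge F_d(z-y),$$
which is (E2).

For (E3), take an integer $y\in[0,d]$ and consider the ordinary nodes at depth $d$ with bound in $(y-1,y]$. By the right side of (6), their expected contribution to $\sum_v e^{L_d(\ell(v))}$ is at most $n_d(y)e^{L_d(y)+\theta}\le e^\theta$. Summing over $y$ and $d<D$, the expected contribution of all ordinary nodes to $Z(s)$ is at most
$$D^2e^{\theta}e^{\theta(z-z_-)}=D^{O(1)}.$$
By Markov's inequality, this contribution exceeds $D^3$ times that bound with probability at most $D^{-3}$. Some node fails to be ordinary with probability at most $D^{-3}$. This proves (E3) and the lemma. ∎
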